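\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\title{On the Worst-Case Decay of Accelerated Optimization\\ Beyond Quadratics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the proximal point ODE and the accelerated gradient (AGM) ODE of
Defazio, who bounded their decay rates on quadratics. We find their worst-case
rates over all smooth strongly convex objectives with condition number $\kappa$.
The proximal ODE is a contraction, and its exact rate has a closed form for every
$\kappa$. The rate of the AGM ODE is
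$\frac13\kappa^{-1/2}+c_1\kappa^{-3/4}+c_2\kappa^{-7/8}+o(\kappa^{-7/8})$, and we
identify both constants by matching upper and lower bounds. The same theorem
gives three terms of the worst-case rates of the heavy ball ODE and of Nesterov's
discrete method, for which only the first term was known to be sharp.
\end{abstract}

\section{Introduction}

Differential equations are a standard tool for explaining the accelerated
gradient method (AGM). \citet{defazio} derived the method from the proximal point
method by changing the geometry of the dual variable, and did the same in
continuous time. His main theorem concerns the two resulting ODEs on
$\mu$-strongly convex, $L$-smooth \emph{quadratics}. With $\kappa=L/\mu$, it
bounds their decay rates from below by
\[
\frac{1}{1+\sqrt\kappa}\quad\text{(proximal)},\qquad
\frac{1}{2\sqrt\kappa}\quad\text{(AGM)}.
\]
On a quadratic the change of geometry is linear, so the theorem leaves open what
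happens when the geometry varies from point to point.

For related systems, the leading term of the answer is now known. The worst-case
factor by which Nesterov's method contracts squared distances is
$1-\frac43\kappa^{-1/2}+o(\kappa^{-1/2})$ \citep{gannot22,pokutta}. The heavy
ball ODE with moderate friction decays at one third of its friction coefficient in
the limit $L\to\infty$ \citep{aujol,pvt}. These limits do not say how much is
gained from finite smoothness or from the gradient correction that distinguishes
the AGM from the heavy ball.

In this work we remove the quadratic assumption from Defazio's theorem and measure
that gain. The proximal ODE loses nothing on the larger class, and its exact rate
is strictly better than the bound above. The AGM ODE does lose, and we determine
its rate to three terms. The proof treats flows and iterations together, so it
also yields the second and third terms for Nesterov's method. The third term
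comes from convexity inequalities between points that are a whole number of
oscillations apart.

\section{The two flows}

Let $\F_{\mu,L}$ be the class of $\mu$-strongly convex functions with
$L$-Lipschitz gradient, on Euclidean spaces of any finite dimension. We assume
$\kappa>1$ and place the minimizer at the origin. Both flows have state
$u=(z,g)$. Writing $y=\nabla f^*(g)$, so that $g=\nabla f(y)$, they are
\begin{align}
\text{proximal:}\qquad \tau\dot g&=z-y, & \eta\dot z&=-g-\alpha\dot g,
\label{eq:prox}\\
\text{AGM:}\qquad \tau\dot y&=z-y, & \eta\dot z&=-g-\alpha\dot g.
\label{eq:agm}
\end{align}
We read the second equation as $\eta\dot x=-g$ for $x=z+\frac\alpha\eta g$. Both
systems are then globally Lipschitz, and no Hessian is needed. Defazio's
parameters are $\eta=\sqrt{\mu L}$, with $\tau=1/\eta$ and $\alpha=1$ in
\eqref{eq:prox}, and with $\tau=\sqrt\kappa$ and $\alpha\in[0,1]$ in
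\eqref{eq:agm}. His default there is $\alpha=\tau/(1+\tau)$. The discrete
counterpart of \eqref{eq:agm} is his Bregman form of the AGM:
\begin{equation}
y^{k}=\frac{x^{k-1}-\frac\alpha\eta g^{k-1}+\tau y^{k-1}}{1+\tau},\qquad
g^k=\nabla f(y^k),\qquad x^k=x^{k-1}-\frac1\eta g^k.
\label{eq:disc}
\end{equation}

\subsection*{Worst-case rates}

The \emph{worst-case rate} of a system is the supremum of those $\rho$ for which
some constant $C$ satisfies
\[
\|u(t)\|\le Ce^{-\rho t}\|u(0)\|\qquad(t\ge0)
\]
for every $f\in\F_{\mu,L}$ and every solution. The constant may depend on $\rho$,
$\mu$, $L$ and the parameters, but not on $f$ or the dimension. We write
$\rho_{\rm prox}$ and $\rho_{\rm AGM}$ for these rates under Defazio's parameters.

Defazio's estimates are written with $C=1$, but his eigenvalue argument controls
only the exponent, because the matrices involved are not normal. For example,
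take $\mu=1$, $L=4$, $f(y)=2y^2$ and $z=g=1$ in \eqref{eq:agm}. Then
$\frac{d}{dt}\frac12\|u\|^2=1-\frac34\alpha>0$.

\section{One normal form covers flows and iterations}

Measure time in units of $\tau$ and replace $f$ by $(\tau/\eta)f$. The objective
now lies in $\F_{m,\ell}$, where we set
\[
m=\frac{\mu\tau}{\eta},\qquad \ell=\frac{L\tau}{\eta},\qquad b=\frac\alpha\tau .
\]
For the flow \eqref{eq:agm}, let $h=0$, $\T=\mathbb R$ and $D=d/dt$. For the
iteration \eqref{eq:disc}, let $h=1/\tau$, $\T=h\mathbb Z$ and
$Dw(t)=(w(t)-w(t-h))/h$. With $y^+(t)=y(t+h)$, both systems become
\[
Dx=-g,\qquad Dy^+=x-bg-y^+ .
\]
Assume $0\le b<1$ and put $w=(y^+-bx)/(1-b)$. Then $Dw=(x-y^+)/(1-b)$, so
$x=(1+D)w$ and $y^+=(1+bD)w$. The system is therefore equivalent to
\begin{equation}
\boxed{\;y=(1-hD)(1+bD)w,\qquad g=\nabla f(y)=-D(1+D)w.\;}
\label{eq:normal}
\end{equation}
Its state is $v=(w,Dw)$. For the flow, $\|v\|$ and $\|u\|$ are comparable
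uniformly in $f$. Let $R$ be the worst-case rate of \eqref{eq:normal} over
$\F_{m,\ell}$. The rate per original unit of time, or per iteration, is $R/\tau$.

Two combinations of the parameters will govern $R$:
\begin{equation}
\sigma=\frac{9m-2}{27},\qquad \eps=b-\frac h2+\frac1{3\ell}.
\label{eq:eps}
\end{equation}

\subsection*{Familiar special cases}

In the original units, \eqref{eq:agm} is
$\ddot y+\frac1\tau\dot y+\frac{\alpha}{\eta\tau}\dot g+\frac1{\eta\tau}g=0$.
This includes the heavy ball ODE and the high-resolution ODE of \citet{shi},
\[
\ddot y+2\sqrt\mu\,\dot y+L^{-1/2}\dot g+(1+\kappa^{-1/2})g=0 .
\]
In the variable $w$, the iteration \eqref{eq:disc} is
\[
w^{k+1}=w^k+\frac{\tau}{1+\tau}(w^k-w^{k-1})
-\frac1{\eta(1+\tau)}\nabla f\bigl(w^k+\alpha(w^k-w^{k-1})\bigr).
\]
Nesterov's method with its standard constants is the case
$\tau=(\sqrt\kappa-1)/2$, $\alpha=\tau/(1+\tau)$, $\eta=L/(1+\tau)$.
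Table~\ref{tab} collects these examples.

\begin{table}[ht]
\centering
\caption{Instances of the normal form. The last row is exact, and the other
entries are correct up to factors $1+O(\kappa^{-1/2})$. Every row satisfies
$bh\ell\le1$ and $h=O(\eps)$.}
\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
System & $1/\tau$ & $m$ & $\eps$\\
\midrule
AGM ODE, $\alpha$ bounded away from $0$ & $\kappa^{-1/2}$ & $1$ & $\alpha\kappa^{-1/2}$\\
Iteration \eqref{eq:disc}, Defazio's default parameters & $\kappa^{-1/2}$ & $1$ & $\frac12\kappa^{-1/2}$\\
Nesterov's method, standard constants & $2\kappa^{-1/2}$ & $1/4$ & $\kappa^{-1/2}$\\
High-resolution ODE & $2\sqrt\mu$ & $1/4$ & $2\kappa^{-1/2}$\\
Heavy ball ODE $\ddot y+a\dot y+g=0$ & $a$ & $\mu/a^2$ & $a^2/(3L)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Convexity penalizes returning trajectories}

We first describe informally where the three terms come from. The proofs do not
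rely on this description.

Suppose that a solution of \eqref{eq:normal} spirals inward at rate $\rho$ with a
high frequency $\omega$. Convexity between the trajectory and the minimizer
requires, approximately,
\[
3\rho-1\ \ge\ \frac{\sigma}{\omega^2}+\eps\omega^2
=\sqrt{\sigma\eps}\,\bigl(2+F(\omega/\Omega)\bigr),
\]
where
\begin{equation}
\Omega=(\sigma/\eps)^{1/4},\qquad F(\xi)=(\xi-1/\xi)^2 .
\label{eq:omega}
\end{equation}
The choice $\omega=\Omega$ gives the first two terms. However, this spiral
returns to its initial direction at the times $2\pi j/\Omega$, and it violates
convexity between its own turns. A slow trajectory must therefore mix in other
frequencies $\Omega\xi$. Each one has a cost $F(\xi)$, and it displaces the $j$th
return by an amount $1-\cos2\pi j\xi$. The displacement required is proportional
to $j$.

Finding the cheapest mixture is a linear program with no parameters. The value of
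its dual is the constant
\begin{equation}
\Gamma=\sup\Bigl\{\sum_{j\ge1}ja_j\ :\ a_j\ge0,\quad
\sum_{j\ge1}a_j(1-\cos2\pi j\xi)\le F(\xi)\ \text{ for all }\xi>0\Bigr\},
\label{eq:gamma}
\end{equation}
where the sequences $(a_j)$ are finitely supported. Lemma~\ref{lem:gamma} shows
that $0.190\le\Gamma<0.192$.

\section{Convergence beyond quadratics}

Our first theorem replaces the quadratic bounds of \citet{defazio}. All proofs
are in the Appendix.

\begin{thm}\label{thm:main}
Under Defazio's parameters, the following hold over the whole class $\F_{\mu,L}$.
\begin{enumerate}
\item[(a)] For every $\kappa>1$,
\[
\rho_{\rm prox}=\frac{2}{1+\sqrt\kappa+\sqrt{(1+\sqrt\kappa)^2-4}}
>\frac1{1+\sqrt\kappa}.
\]
Moreover, there is an inner product norm $\|\cdot\|_*$, determined by $\mu$ and
$L$, in which any two solutions satisfy
$\|u(t)-\tilde u(t)\|_*\le e^{-\rho_{\rm prox}t}\|u(0)-\tilde u(0)\|_*$.
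\item[(b)] For every $\kappa>1$ and $\alpha\in[0,1]$,
\[
\rho_{\rm AGM}\ge\frac13\kappa^{-1/2}+\frac{2\sqrt{21}}{27}\alpha^{1/2}\kappa^{-3/4}.
\]
\item[(c)] As $\kappa\to\infty$ with $\alpha\in(0,1]$ bounded away from zero,
\[
\rho_{\rm AGM}=\frac13\kappa^{-1/2}+\frac{2\sqrt{21}}{27}\alpha^{1/2}\kappa^{-3/4}
+\frac{2\pi\Gamma}{9}\Bigl(\frac7{27}\Bigr)^{1/4}\alpha^{3/4}\kappa^{-7/8}
+o(\kappa^{-7/8}).
\]
\end{enumerate}
\end{thm}

Thus both constants in (b) are optimal, and the quadratic bound
$\frac12\kappa^{-1/2}$ does not extend to $\F_{\mu,L}$ for large $\kappa$.
Part (c) is the first row of Table~\ref{tab} substituted into a general result.

\begin{thm}\label{thm:general}
Let the parameters of \eqref{eq:normal} vary so that $m$ stays in a compact subset
of $(2/9,\infty)$, $bh\ell\le1$, $\eps\downarrow0$ and $h=O(\eps)$. Then
\[
R=\frac13+\frac23\,\sigma^{1/2}\eps^{1/2}
+\frac{2\pi\Gamma}{9}\,\sigma^{1/4}\eps^{3/4}+o(\eps^{3/4}).
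\]
\end{thm}

For each choice of parameters, the upper bound on $R$ comes from one objective in
finite dimension and one solution that decays exactly exponentially. For the
heavy ball ODE, the condition $m>2/9$ means $a<3\sqrt{\mu/2}$. At larger friction
quadratics are already the worst case \citep{dobson}.

\subsection*{Convergence in discrete time}

The third row of Table~\ref{tab} has $\sigma=1/108+O(\kappa^{-1})$, which gives
the following.

\begin{cor}\label{cor:nes}
For Nesterov's method with its standard constants, the worst-case factor
$e^{-2R/\tau}$ for squared distances equals
\[
1-\frac43\kappa^{-1/2}-\frac{4}{9\sqrt3}\kappa^{-3/4}
-\frac{8\pi\Gamma}{9\cdot108^{1/4}}\kappa^{-7/8}+o(\kappa^{-7/8}).
\]
\end{cor}

We allow all initial states. Starting the method from rest gives the same factor
\citep[Corollary 4.8]{pvt}, so this is the quantity studied by \citet{pokutta}.

The first two rows of the table show how closely the AGM ODE models the iteration
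\eqref{eq:disc}. With equal parameters, their rates agree in the first term and
differ by a factor $\sqrt2$ in the second. If $\alpha$ is lowered by $\frac12$ in
the ODE, all three terms agree.

\section{Related Work}

The exponent of one third of the friction was proved for the heavy ball ODE by
\citet{gannot19}, \citet{aujol} and \citet{dobson}. The first two also improve it
for finite $L$. Systems with Hessian-driven damping were analyzed by \citet{shi}
and \citet{attouch}, and \citet{wang} obtained the same exponent for them.

The closest works are \citet{pokutta} and \citet{pvt}. The former express the
exact rate of Nesterov's method as an infinite linear program depending on
$\kappa$, and show that the leading term in the bound of \citet{gannot22} is
sharp. The latter treat general stationary linear methods and the heavy ball ODE
with unbounded $L$. They also identify the half-step loss that appears as $-h/2$
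in \eqref{eq:eps}. For the systems in Table~\ref{tab} that they cover, their
asymptotic formulas give the first term of Theorem~\ref{thm:general}.

Our two general tools are adapted from earlier work. Lemma~\ref{lem:spiral} is the
spiral mixture construction of those two papers and of \citet{pvt2}. It rests on
convex interpolation \citep{taylor}, and its antecedents include \citet{goujaud}
and \citet{kharitenko}. The latent variable $w$ and the idea of spreading
frequencies to avoid returns appear in \citet{pvt}. Lemma~\ref{lem:cert} is a
multiplier criterion in the manner of \citet{zames}, proved by the homotopy
argument of \citet{megretski}. \citet{lessard} brought such criteria to
optimization.

Without its lags, Lemma~\ref{lem:cert} is a test of the Popov or Jury--Lee type
used by Gannot. That test already certifies the first two terms, but it fails for
every positive third coefficient, as \eqref{eq:phi} shows. What is new in
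Theorem~\ref{thm:general} is the sharpness of the second term, together with both
bounds on the third.

\section{Conclusion}

The change of geometry that turns the proximal ODE into the AGM ODE has a cost
that quadratics do not reveal. The proximal ODE keeps its quadratic rate on all of
$\F_{\mu,L}$, while the leading constant of the AGM ODE falls from $\frac12$ to
$\frac13$. The next two terms follow a law shared with Nesterov's method and the
heavy ball ODE. We have not found a closed form for $\Gamma$, or for
$\rho_{\rm AGM}$ at a fixed condition number.

\appendix
\part*{Appendix}

\section{The proximal ODE}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $N=1+\sqrt\kappa$ and $\Delta=\sqrt\kappa-1/\sqrt\kappa$. The claimed rate is
the smaller root $\rho$ of $\rho^2-N\rho+1=0$.

Let $x,y,z,g$ denote the differences of these variables between two solutions of
\eqref{eq:prox}. Then $g=-\eta\dot x$, $z=x+\dot x$ and $y=x+\dot x+\ddot x$.
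Cocoercivity of the gradient of $f-\frac\mu2\|\cdot\|^2$ gives
$\langle g-\mu y,Ly-g\rangle\ge0$, that is,
\[
\langle\ddot x+N\dot x+x,\ \ddot x+(N-\Delta)\dot x+x\rangle\le0 .
\]
Set $\zeta=e^{\rho t}x$, $d=N-2\rho=\sqrt{N^2-4}$, $d'=d-\Delta$ and
$k=\Delta\rho>0$. Multiplying by $e^{2\rho t}$, we obtain
\[
0\ge\langle\ddot\zeta+d\dot\zeta,\ \ddot\zeta+d'\dot\zeta+k\zeta\rangle
=\|\ddot\zeta\|^2+(dd'-k)\|\dot\zeta\|^2+\dot V,
\]
where
\[
V=\frac{d+d'}2\|\dot\zeta\|^2+k\langle\zeta,\dot\zeta\rangle
+\frac{dk}2\|\zeta\|^2 .
\]
Now
\[
dd'-k=N^2-4-\Delta(N-\rho)>N^2-4-\Delta N=\frac{(\sqrt\kappa-1)^2}{\sqrt\kappa}>0 .
\]
Hence $V$ is nonincreasing. It is also positive definite, since $dk>0$ and
$(d+d')dk>k^2$. The pair $(\zeta,\dot\zeta)$ is $e^{\rho t}$ times an invertible
linear image of $(z,g)$, so $V=e^{2\rho t}\|(z,g)\|_*^2$ for a fixed inner product
norm. This proves the contraction, and comparison with the zero solution gives
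$\rho_{\rm prox}\ge\rho$.

For $f(y)=\frac\mu2y^2$ the equation is $\ddot x+N\dot x+x=0$. It has the solution
$e^{-\rho t}$, so equality holds.
\end{proof}

\section{Certificates and spirals}

For the normal form \eqref{eq:normal}, put $p=g-my$ and $r=y-g/\ell$. Then
$p=-P(D)w$ and $r=Q(D)w$, where
\[
P(s)=s^2+s+m(1-hs)(1+bs),\qquad Q(s)=(1-hs)(1+bs)+(s^2+s)/\ell .
\]
We use a standard fact: $f\in\F_{m,\ell}$ exactly when $f-\frac m2\|\cdot\|^2$ is
the Moreau envelope, with parameter $1/(\ell-m)$, of a closed proper convex
function. Since $y-p/(\ell-m)=\ell r/(\ell-m)$, rescaling that function gives a
closed proper convex $\varphi$ with
\begin{equation}
g=\nabla f(y)\iff p\in\partial\varphi(r).
\label{eq:sub}
\end{equation}
Every closed proper convex $\varphi$ arises in this way. The origin minimizes $f$
exactly when $0\in\partial\varphi(0)$. We then normalize $\varphi(0)=0$, so that
$0\le\varphi(r)\le\langle p,r\rangle$.

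Fix a trial rate $\rho>0$. Frequencies $\omega$ range over $\mathbb R$ if $h=0$,
and over $[-\pi/h,\pi/h]$ otherwise. Define
\[
s=\frac{1-e^{(\rho-i\omega)h}}h,\qquad \lambda=\frac{e^{2\rho h}-1}h,
\]
with the limiting values $s=-\rho+i\omega$ and $\lambda=2\rho$ if $h=0$. The
operator $D$ multiplies $e^{(-\rho+i\omega)t}$ by $s$. Finally, put
\[
G=Q(s)\overline{P(s)},\qquad \Phi=\Re[(s+\lambda)G],\qquad
M_t=e^{-\rho t}-e^{i\omega t}.
\]

\begin{lem}\label{lem:cert}
Suppose that the solutions for $f=\frac m2\|\cdot\|^2$ decay at a rate greater
than $\rho$. Suppose also that finitely many lags $0<t_j\in\T$ and weights
$c_j\ge0$ satisfy $\sum_jc_j\sinh\rho t_j\le\rho$, and that for some $\delta>0$,
\[
\Psi:=\Phi+\sum_jc_j\Re[M_{t_j}G]\ge\delta(1+|s|^2)\qquad\text{for all }\omega .
\]
Then $R\ge\rho$.
\end{lem}

\begin{proof}
Constants in this proof do not depend on $f$ or the dimension. When $h>0$,
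integrals over time mean $h$ times sums. Call $f\in\F_{m,\ell}$ \emph{good} if
$e^{\rho t}v(t)$ is square integrable on $t\ge0$ for every solution.

\emph{A uniform bound for good objectives.}
Take a solution for a good $f$ and extend $w$ to negative times. If $h>0$, extend
it by zero before time $-h$. If $h=0$, use its second-order Taylor polynomial at
$0$ times a fixed smooth cutoff. In that case $e^{\rho t}w\in H^3(\mathbb R)$,
because $\nabla f$ is Lipschitz. Define $p=-P(D)w$ and $r=Q(D)w$ on all of $\T$.
Then $p(t)\in\partial\varphi(r(t))$ for $t\ge h$. Write
\[
[p,r]=\int_\T e^{2\rho t}\langle p,r\rangle,\qquad
Z=\int_{t\ge h}e^{2\rho t}\bigl(\langle p,r\rangle-\varphi(r)\bigr)\ge0 .
\]
Any fixed bounded time interval contributes $O(\|v(0)\|^2)$ to such integrals.

For fixed $t\in\T$, multiply the inequality
\[
\varphi(r(t'+t))\ge\varphi(r(t'))+\langle p(t'),r(t'+t)-r(t')\rangle
\]
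by $e^{2\rho t'+\rho t}$ and integrate over $t'\ge h+|t|$. This gives
\begin{equation}
[p,\ e^{-\rho t}r-e^{\rho t}r(\cdot+t)]\ge-2Z\sinh\rho t-C\|v(0)\|^2 .
\label{eq:lag}
\end{equation}
We also have
\begin{equation}
[p,(D+\lambda)r]\ge\lambda Z-C\|v(0)\|^2 .
\label{eq:base}
\end{equation}
For $h>0$ this is \eqref{eq:lag} at $t=-h$, multiplied by $e^{\rho h}/h$. For
$h=0$ it follows from $\frac d{dt}\varphi(r)=\langle p,\dot r\rangle$ and an
integration by parts.

Add \eqref{eq:base} to the inequalities \eqref{eq:lag} at the lags $t_j$, with
weights $c_j$. The resulting coefficient of $Z$ is nonnegative, since
$\lambda\ge2\rho$. By Plancherel's theorem the left side is
$-\frac1{2\pi}\int\Psi\|\hat w\|^2d\omega$, where $\hat w$ is the Fourier
transform of $e^{\rho t}w$. Therefore
\begin{equation}
\int_{t\ge0}e^{2\rho t}\|v\|^2\le C\|v(0)\|^2 .
\label{eq:l2}
\end{equation}
Over a bounded time, $\|v\|$ grows by at most a bounded factor. Hence
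\eqref{eq:l2} implies
\begin{equation}
e^{\rho t}\|v(t)\|\le C\|v(0)\| .
\label{eq:sup}
\end{equation}

\emph{Every objective is good.}
For good $f$, apply \eqref{eq:sup} from each starting time in $[0,T]$ and use
\eqref{eq:l2}. This yields $Te^{2\rho T}\|v(T)\|^2\le C\|v(0)\|^2$. We can thus
fix $T\in\T$ such that $e^{\rho T}\|v(T)\|\le\frac14\|v(0)\|$ for all good $f$.

Given any $f\in\F_{m,\ell}$, let
$f_\theta=\theta f+(1-\theta)\frac m2\|\cdot\|^2$ for $0\le\theta\le1$. By
Gronwall's inequality, solutions for $f_\theta$ and $f_{\theta'}$ with the same
initial state differ at time $T$ by at most $C|\theta-\theta'|\,\|v(0)\|$. Suppose
that $f_\theta$ is good and that $|\theta-\theta'|$ is below a fixed threshold.
Then every solution for $f_{\theta'}$ satisfies
$e^{\rho T}\|v(T)\|\le\frac12\|v(0)\|$, so $f_{\theta'}$ is good. Since $f_0$ is
good, finitely many steps show that $f$ is good. Now \eqref{eq:sup} proves the
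lemma.
\end{proof}

\begin{lem}\label{lem:spiral}
Let $\omega$ be a random frequency with finitely many values, at each of which
$-G=A(1+iB)$ with $A>0$ and $B$ real. Suppose that for some real $Z$,
\begin{equation}
K(t):=(1-Z)e^{-\rho t}+Ze^{\rho t}-\Re\,\E[(1+iB)e^{i\omega t}]\ge0
\qquad\text{for all }t\in\T .
\label{eq:K}
\end{equation}
Then some $f\in\F_{m,\ell}$ has a nonzero solution with
$\|v(t)\|=e^{-\rho t}\|v(0)\|$. In particular $R\le\rho$.
\end{lem}

\begin{proof}
Let the values be $\omega_1,\dots,\omega_n$, with probabilities $\nu_k$. In
$\mathbb C^n=\mathbb R^{2n}$ define
\[
w_k(t)=\bigl(\nu_k/A(\omega_k)\bigr)^{1/2}e^{(-\rho+i\omega_k)t}.
\]
Put $p=-P(D)w$, $r=Q(D)w$ and $\varphi_t=(1-Z)e^{-2\rho t}$. Then
\[
\langle p(t'),r(t'+t)\rangle=e^{-2\rho t'-\rho t}\,\Re\,\E[(1+iB)e^{i\omega t}],
\]
and consequently
\[
\varphi_{t'+t}-\varphi_{t'}-\langle p(t'),r(t'+t)-r(t')\rangle
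=e^{-2\rho t'-\rho t}K(t)\ge0 .
\]
So the closed convex function
$\varphi=\sup_{t\in\T}\{\varphi_t+\langle p(t),\cdot-r(t)\rangle\}$ satisfies
$\varphi(r(t))=\varphi_t$ and $p(t)\in\partial\varphi(r(t))$. Letting
$t\to\infty$ gives $0\in\partial\varphi(0)$. By \eqref{eq:sub}, $w$ solves
\eqref{eq:normal} for the corresponding $f$.
\end{proof}

\section{The AGM ODE at every condition number}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Here $h=0$, $m=1$, $\ell=\kappa$ and $b=\alpha/\sqrt\kappa<1$. We must show
$R\ge\rho$, where $3\rho-1=2\sqrt{7b/27}$. Note that $\frac13\le\rho<\frac34$.
We apply Lemma~\ref{lem:cert} with no lags.

The roots of $P$ have real part $-(1+b)/2$, and
$(1+b)/2\ge\frac13+\sqrt{b/3}$. It follows that $(1+b)/2>\rho$. This verifies the
first hypothesis and shows that $|P(s)|^2/(1+|s|^2)$ is bounded away from zero.

Since $Q=P/\kappa+(1-1/\kappa)(1+bs)$, we have
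$\Phi=\rho|P|^2/\kappa+(1-1/\kappa)\Phi_0$, where
\[
\Phi_0=b\omega^4-\bigl(3\rho-1-b(1+b)\rho\bigr)\omega^2+C_0,\qquad
C_0=\rho(1-b\rho)(1-\rho+\rho^2-b\rho).
\]
It remains to show $\Phi_0\ge0$. The bounds $1-\rho+\rho^2\ge\frac34$ and
$\rho(1-\rho+\rho^2)\ge\frac7{27}$ give
$C_0\ge\frac7{27}(1-\frac43b\rho)^2$. Also
$\frac43(3\rho-1)\le2\sqrt b\le1+b$. Hence
\[
2\sqrt{bC_0}\ge(3\rho-1)\bigl(1-\tfrac43b\rho\bigr)\ge3\rho-1-b(1+b)\rho ,
\]
and the claim follows from $b\omega^4+C_0\ge2\sqrt{bC_0}\,\omega^2$.
\end{proof}

\section{The constant $\Gamma$}

\begin{lem}\label{lem:gamma}
We have $0.19\le\Gamma<0.192$. Moreover, for every $\Gamma'>\Gamma$ and every
integer $J\ge1$, there is a finitely supported positive measure $\Pi$ on
$(0,\infty)$ with
\[
\int F\,d\Pi<\Gamma',\qquad
\int(1-\cos2\pi j\xi)\,d\Pi(\xi)>j\quad(1\le j\le J).
\]
\end{lem}

\begin{proof}
\emph{Upper bound.}
Let $(a_j)$ be feasible in \eqref{eq:gamma}, and put
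$n_j=(1-\cos\frac{\pi j}4)/(1-\cos\frac\pi4)$. The constraints as $\xi\to1$ and at
$\xi=9/8$ give
\[
\sum j^2a_j\le\frac2{\pi^2}<0.2027,\qquad
\sum n_ja_j\le\frac{(17/72)^2}{1-\cos(\pi/4)}<0.1904 .
\]
We have $8j\le j^2+7n_j$ for all $j\ge1$, because $n_1=n_7=1$ and $n_j>3$ for
$2\le j\le6$. Thus $\Gamma\le(0.2027+7\cdot0.1904)/8<0.192$.

\emph{Lower bound.}
We check that the single weight $a_1=0.19$ is feasible, which means
$|\xi-1/\xi|\ge\sqrt{0.38}\,|\sin\pi\xi|$. Note that $\pi\sqrt{0.38}<1.937$. For
$\xi\le1$ the left side is at least $2(1-\xi)$, and for $\xi\ge\frac32$ it is at
least $\frac56$. Both cases follow. For $\xi=1+\zeta$ with
$0<\zeta<\frac12$, use $\pi\zeta/\sin\pi\zeta\ge1+1.64\zeta^2$. It then suffices
that
\[
(2+\zeta)(1+1.64\zeta^2)-1.937(1+\zeta)\ge0 .
\]
Since $\zeta^3\ge\zeta^2/4-\zeta/64$, the left side is at least
$0.063-0.963\zeta+3.69\zeta^2$, which has negative discriminant.

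\emph{Duality.}
As $\Pi$ varies, the vectors of the $J+1$ integrals form a convex cone. Suppose
that it misses the open convex set $\{u_0<\Gamma',\ u_j>j\ (1\le j\le J)\}$.
Separation gives numbers $a_0,\dots,a_J\ge0$, not all zero, with
\[
\sum_{j\ge1}a_j(1-\cos2\pi j\xi)\le a_0F(\xi)\quad(\xi>0),\qquad
a_0\Gamma'\le\sum_{j\ge1}ja_j .
\]
The first inequality forces $a_0>0$. Dividing by $a_0$ gives $\Gamma\ge\Gamma'$, a
contradiction.
\end{proof}

\section{The three-term expansion}

We work under the hypotheses of Theorem~\ref{thm:general}. Then
$\Omega\to\infty$, $\eps=\sigma\Omega^{-4}$, and each of $b$, $h$ and $1/\ell$ is
$O(\Omega^{-4})$. Fix $\gamma>0$ and choose the trial rate by
\begin{equation}
3\rho-1=\sigma\bigl(2\Omega^{-2}+\gamma\Omega^{-3}\bigr)
=2\sigma^{1/2}\eps^{1/2}+\gamma\sigma^{1/4}\eps^{3/4}.
\label{eq:trial}
\end{equation}

\begin{lem}\label{lem:symbol}
Put $\chi=|s|^2/\Omega^2$. There is a number $c_*$ with
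$0\le c_*=O(\Omega^{-2})$ such that, uniformly in $\omega$,
\begin{align}
\Phi/\sigma&=(1-\chi)^2-\gamma\chi/\Omega+c_*\chi^3
+O\bigl(\Omega^{-2}(1+\chi^2)\bigr),\label{eq:phi}\\
\Omega^{-2}|G|&=O(1+\chi+\Omega^{-2}\chi^2).\label{eq:Gbig}
\end{align}
If $\chi$ is bounded, so is $\xi=\omega/\Omega$. Uniformly for bounded $\xi$,
\begin{equation}
\chi=\xi^2+O(\Omega^{-2}),\qquad -G=\omega^2+i\omega/3+O(1).
\label{eq:G}
\end{equation}
\end{lem}

\begin{proof}
Let $X=|s|^2$ and $S_k=\Re s^k$. The identity $|1-hs|^2=1+h\lambda$ gives
\[
S_1=(hX-\lambda)/2,\qquad S_2=2S_1^2-X,\qquad S_3=4S_1^3-3XS_1 ,
\]
and these formulas also hold when $h=0$. Write $P=m+p_1s+p_2s^2$ and
$Q=1+q_1s+q_2s^2$. Here $p_1$ and $p_2$ are $1+O(\eps)$, while
\[
q_1=b-h+1/\ell,\qquad q_2=1/\ell-bh\ge0 .
\]
With $k_1=1+\lambda q_1$ and $k_2=q_1+\lambda q_2$, we have
\begin{align*}
\Phi={}&m(\lambda+k_1S_1+k_2S_2+q_2S_3)
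+p_1(\lambda S_1+k_1X+k_2XS_1+q_2XS_2)\\
&+p_2(\lambda S_2+k_1XS_1+k_2X^2+q_2X^2S_1).
\end{align*}
This is a polynomial in $X$ of degree at most three. Since
$\lambda=2\rho+O(\eps)=\frac23+O(\Omega^{-2})$, its coefficients are
\begin{align*}
X^0:&\quad \tfrac12(m\lambda-\lambda^2+\lambda^3)+O(\eps)=\sigma+O(\Omega^{-2}),\\
X^1:&\quad 1-\tfrac32\lambda+O(\eps)=1-3\rho+O(\Omega^{-4}),\\
X^2:&\quad \tfrac h2+q_1-q_2+\tfrac\lambda2q_2+O(\eps^2)=\eps+O(\Omega^{-6}),\\
X^3:&\quad \tfrac12q_2h(p_2+p_1h+mh^2),
\quad\text{which is nonnegative and }O(\Omega^{-8}).
\end{align*}
Together with \eqref{eq:trial}, this proves \eqref{eq:phi}. The bounds
$|P|=O(1+X)$ and $|Q|=O(1+\eps X)$ give \eqref{eq:Gbig}.

On the frequency range we have $|s|\ge\frac2\pi|\omega|$, so bounded $\chi$
implies bounded $\xi$. For bounded $\xi$,
\[
s=-\rho+i\omega+O(\Omega^{-2}),\qquad P=-\omega^2+i\omega/3+O(1),\qquad
Q=1+O(\Omega^{-2}),
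\]
which gives \eqref{eq:G}.
\end{proof}

\subsection*{The guarantee}

\begin{lem}\label{lem:lower}
If $\gamma<2\pi\Gamma/3$, then $R\ge\rho$ for all large $\Omega$.
\end{lem}

\begin{proof}
Scale down a nearly optimal sequence in \eqref{eq:gamma}. This gives $\delta>0$
and finitely many $a_j\ge0$ with
\[
\sum a_j(1-\cos2\pi j\xi)\le(1-\delta)F(\xi),\qquad
\gamma':=\frac{2\pi}3\sum ja_j>\gamma .
\]
We apply Lemma~\ref{lem:cert} with $c_j=\sigma\Omega^{-2}a_j$, taking for $t_j$ a
point of $\T$ nearest to $2\pi j/\Omega$. Then
$\sum c_j\sinh\rho t_j=O(\Omega^{-3})$, which is eventually less than $\rho$.

The roots of $P$ are within $o(1)$ of those of $s^2+s+m$. Their real parts thus
stay below $-\frac13$ by a fixed margin. A root $s_0$ gives a mode with decay rate
$-\Re s_0+O(h)$, so the hypothesis on the quadratic holds.

It remains to bound $\Psi$. By \eqref{eq:phi} and \eqref{eq:Gbig}, there is a
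constant $\chi_0$ such that $\Psi\ge\sigma\chi^2/2$ whenever $\chi\ge\chi_0$ and
$\Omega$ is large. For $\chi\le\chi_0$ the variable $\xi$ is bounded, and
\[
M_{t_j}=1-e^{2\pi ij\xi}-\frac{2\pi j}{3\Omega}+O(\Omega^{-2}).
\]
Hence \eqref{eq:phi} and \eqref{eq:G} give
\begin{align*}
\Psi/\sigma&=(1-\xi^2)^2-\xi^2\sum a_j(1-\cos2\pi j\xi)
+\frac{W(\xi)}\Omega+O(\Omega^{-2})\\
&\ge\delta(1-\xi^2)^2+\frac{W(\xi)}\Omega+O(\Omega^{-2}),
\end{align*}
where $W(\xi)=(\gamma'-\gamma)\xi^2-\frac\xi3\sum a_j\sin2\pi j\xi$. The function
$W$ is continuous and independent of $\Omega$, and $W(\pm1)>0$. So the last
expression is at least a positive multiple of $1/\Omega$ on a fixed neighborhood
of $\pm1$. Elsewhere its first term dominates. Thus $\Psi/(1+|s|^2)$ is bounded
away from zero for each large $\Omega$.
\end{proof}

\subsection*{The matching trajectories}

\begin{lem}\label{lem:upper}
If $\gamma>2\pi\Gamma/3$, then $R\le\rho$ for all large $\Omega$.
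\end{lem}

\begin{proof}
We construct a continuous frequency distribution satisfying \eqref{eq:K}, and
discretize it at the end.

\emph{The distribution.}
Choose $\Gamma'>\Gamma$ and a random variable $U$ with a smooth, compactly
supported density, such that
\[
\frac{2\pi}3\Gamma'+4\,\E U^2<\gamma .
\]
Because $U$ has such a density, there is $c\in(0,1)$ with
$|\E e^{i\zeta U}|\le1-c\min(\zeta^2,1)$ for all real $\zeta$. Fix an integer
$J\ge1/c$, and take $\Pi$ from Lemma~\ref{lem:gamma}. None of these choices
depends on $\Omega$.

Let $\Xi$ be independent of $U$, with law $\frac{2\pi}{3\Omega}\Pi$ plus an atom at
$1$ carrying the remaining mass. Put
\[
\omega=\Omega\,\Xi+\sqrt\Omega\,U .
\]
For large $\Omega$, the ratio $\omega/\Omega$ lies in a fixed compact interval
$I\subset(0,\infty)$. On this interval, Lemma~\ref{lem:symbol} gives $-G=A(1+iB)$
with $A=\omega^2+O(1)>0$, and
\[
B=\frac1{3\omega}+O(\Omega^{-2}),\qquad
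\frac\Phi A=\frac{\sigma}{\Omega^2}
\Bigl(F(\omega/\Omega)-\frac\gamma\Omega+O(\Omega^{-2})\Bigr).
\]
Define
\begin{equation}
Z=\lambda^{-1}\Re\,\E[(1+iB)(s+\lambda)]=-\lambda^{-1}\E[\Phi/A].
\label{eq:Z}
\end{equation}
Since $F(1+\zeta)=4\zeta^2+O(|\zeta|^3)$, we have
\[
\Omega\,\E F(\omega/\Omega)\longrightarrow
\frac{2\pi}3\int F\,d\Pi+4\,\E U^2<\gamma .
\]
Hence $Z$ is positive and of exact order $\Omega^{-3}$.

Fix $\theta_0\in(0,1)$ with $\theta_0\max I\le1$. We verify \eqref{eq:K} on five
ranges of $t$.

\emph{Range 1: $|t|\le\theta_0/\Omega$.}
Here $|\omega t|\le1$, so
\[
K''(t)\ge\E[\omega^2(\cos\omega t-B\sin\omega t)]>0 .
\]
Clearly $K(0)=0$. The choice \eqref{eq:Z} gives $K'(0)=0$ if $h=0$. If $h>0$ it
gives $K(-h)=0$, because $M_{-h}=he^{-\rho h}(s+\lambda)$ and
$2\sinh\rho h=he^{-\rho h}\lambda$. By convexity, $K\ge0$ on this range outside
$(-h,0)$, and that interval contains no point of $\T$.

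\emph{Range 2: $t\le-\theta_0/\Omega$.}
Since $|1+iB|=1+O(\Omega^{-2})$,
\[
K(t)\ge(1-Z)e^{\rho\theta_0/\Omega}-1-O(\Omega^{-2})>0 .
\]

\emph{Range 3: $\theta_0\le\Omega t\le2\pi J$.}
For $t>0$ the first two terms of $K$ sum to at least $1-\rho t$. Put
$Y=\Omega\,\E(1-\cos\omega t)$. Then $\E|\sin\omega t|\le\sqrt{2Y/\Omega}$, so
\begin{equation}
\Omega K(t)\ge Y-\rho\,\Omega t-O\bigl(\sqrt{Y/\Omega}\bigr).
\label{eq:middle}
\end{equation}
Consider any sequence with $\Omega\to\infty$ and
$\Omega t\to\theta\in[\theta_0,2\pi J]$. If $\theta\notin2\pi\mathbb Z$, the atom
of $\Xi$ at $1$ forces $Y\to\infty$. If $\theta=2\pi j$, then
\[
\liminf Y\ge\frac{2\pi}3\int(1-\cos2\pi j\xi)\,d\Pi
>\frac{2\pi j}3=\lim\rho\,\Omega t .
\]
In both cases the right side of \eqref{eq:middle} is eventually positive. By
compactness, $K>0$ on the whole range for large $\Omega$.

\emph{Range 4: $2\pi J/\Omega\le t\le c$.}
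Here $c\,\Omega t\ge1$, so
\[
|\E e^{i\omega t}|\le1-c\min(\Omega t^2,1)\le1-t .
\]
Also $\E|B|=(1+o(1))/(3\Omega)\le t/(2\pi)$. Therefore
$K(t)\ge t\bigl(1-\rho-\frac1{2\pi}\bigr)>0$.

\emph{Range 5: $t\ge c$.}
Replace $B$ by $1/(3\omega)$, at a cost of $O(\Omega^{-2})$. Condition on $\Xi$ and
integrate by parts four times in $U$. The amplitude $1+i/(3\omega)$ has uniformly
bounded derivatives in $U$, and the phase has derivative $\sqrt\Omega\,t$. Thus
$\E[(1+iB)e^{i\omega t}]=O(\Omega^{-2})$, uniformly on this range. It follows that
\[
K(t)\ge2\sqrt{Z(1-Z)}-O(\Omega^{-2})>0,
\]
since $\sqrt Z$ has order $\Omega^{-3/2}$.

\emph{Discretization.}
Fix a large $\Omega$. Approximate the law of $\omega$ weakly by finitely supported
laws on $\Omega I$, and define $Z$ by \eqref{eq:Z} for each of them. These values
of $Z$ converge to the original positive value. The arguments for Ranges 1 and 2
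therefore still apply. Beyond some fixed time $T$, the term $Ze^{\rho t}$ exceeds
$\max|1+iB|$, so $K>0$ there. On $[\theta_0/\Omega,T]$, the functions $K$ converge
uniformly to the original one, which is strictly positive. Hence some finitely
supported law satisfies \eqref{eq:K}, and Lemma~\ref{lem:spiral} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By \eqref{eq:trial} and Lemmas~\ref{lem:lower} and~\ref{lem:upper},
\[
\frac{3R-1-2\sigma^{1/2}\eps^{1/2}}{\sigma^{1/4}\eps^{3/4}}
\longrightarrow\frac{2\pi\Gamma}3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c) and Corollary~\ref{cor:nes}]
For the AGM ODE we have $h=0$, $\sigma=7/27$,
$\eps=\alpha\kappa^{-1/2}+1/(3\kappa)$ and $\rho_{\rm AGM}=\kappa^{-1/2}R$.

For Nesterov's method we have $h=1/\tau$, $b=1/(1+\tau)$, $\ell=\tau(1+\tau)$ and
$m=(1-1/\kappa)/4$. Hence $bh\ell=1$, $\sigma=1/108+O(\kappa^{-1})$ and
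$\eps=\kappa^{-1/2}+O(\kappa^{-1})$. Also
$e^{-2R/\tau}=1-4\kappa^{-1/2}R+O(\kappa^{-1})$.

Both statements follow by substitution into Theorem~\ref{thm:general}.
\end{proof}

\end{document}
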